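\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{known}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gr}{\mathrm{Greedy}_p}
\newcommand{\Dy}{\mathrm{Dyck}_p}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[]{Where the Dyck Matching Overtakes\\ the Greedy Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Match $n$ red and $n$ blue i.i.d. points in $[0,1]$ at cost $|x-y|^p$, $0<p<1$. Ottolini and Steinerberger asked at which exponent the Dyck matching becomes better than the greedy matching. We compare the expected costs as $n\to\infty$. For uniform points there is exactly one transition, at the root $p^*\in(0.80,0.81)$ of an explicit equation. For an arbitrary density we prove a lower bound: greedy is better whenever $p<\log_2(3/2)=0.584\ldots$ There is no such upper bound below $1$, and the transition need not be unique: we construct smooth positive densities for which the winner changes arbitrarily often.
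\end{abstract}

\maketitle

\section{Introduction}

\subsection{The problem.}
Let $x_1,\dots,x_n$ (red) and $y_1,\dots,y_n$ (blue) be independent samples from a density on $[0,1]$. A matching $\pi$ has cost
$$\sum_{i=1}^n|x_i-y_{\pi(i)}|^p,\qquad 0<p<1.$$
The optimal matching is non-crossing (McCann \cite{mccann}), and its rescaled cost converges when $p\neq1/2$ (Goldman and Trevisan \cite{gt}). The matching itself is hard to describe. For deterministic points it can even change a superlinear number of times as $p$ varies (Buklei \cite{buklei}). One would like a simple rule that can stand in for it.

\subsection{Two matchings.}
There are two standard candidates, and neither looks at $p$. The \emph{greedy matching} repeatedly pairs off the closest two remaining points of opposite color. For the other, consider the height function
$$g(x)=\#\{i:x_i\le x\}-\#\{i:y_i\le x\}.$$
At each point $g$ jumps across one number $\ell\in\mathbb Z+\frac12$, the \emph{level} of that point. On every level, the \emph{Dyck matching} of Caracciolo, D'Achille, Erba and Sportiello \cite{cdes} pairs the first point with the second, the third with the fourth, and so on. We write $\Gr$ and $\Dy$ for the two costs. The Dyck matching depends only on the order of the colors, and its edges have been counted.

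\begin{known}[Caracciolo--D'Achille--Erba--Sportiello {\cite[(37), (38)]{cdes}}]
Summed over all $\binom{2n}{n}$ color sequences, the number of Dyck edges enclosing exactly $2k$ points is $\frac1{k+1}\binom{2k}{k}V_{n-k-1}$, where $\sum_jV_jw^j=(1-4w)^{-1}+(1-4w)^{-3/2}$.
\end{known}

For uniform points it follows that $\E\Dy$ has order $n^{1-p}$, $\sqrt n\log n$ or $\sqrt n$, according as $p$ is below, at or above $1/2$.

Ottolini and Steinerberger \cite{os} bound $\E\Gr$ for uniform points by $O(n^{1-p})$ when $p<1/4$ and by $O(n^{1-p/2})$ when $1/4\le p<1/2$. Their experiments favor greedy near $p=0$ and Dyck near $p=1$, and they regard greedy as effective only for $p<1/2$. They close by asking for the exponent at which the two exchange roles \cite[\S2.6]{os}.

Growth rates cannot decide this. The greedy matching is the stable matching of Holroyd, Pemantle, Peres and Schramm \cite{hpps}, whose tail bound for Poisson processes on the line gives, in finite form, the same three rates as upper bounds (see Lemma~\ref{lem:tail}). The question is one about constants.

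\section{Results}

\subsection{Main Result}
We say that \emph{greedy wins} at $p$ if $\limsup_n\E\Gr/\E\Dy<1$, and that \emph{Dyck wins} at $p$ if the $\liminf$ exceeds $1$. Let $E_1(v)=\int_v^\infty e^{-t}\,dt/t$, and let $\gamma$ be Euler's constant.

\begin{theorem}[Main Result]\label{thm:main}
For uniform points on $[0,1]$ and $0<p<1$, the ratio $\E\Gr/\E\Dy$ converges to a limit $R(p)$. We have $R(p)<1$ for $p<1/2$, $R(1/2)=\frac{\sqrt\pi}{2}e^{-\gamma/2}=0.664\ldots$, and
$$R(p)=\frac{\sqrt\pi}{\Gamma(p-\frac12)}\int_0^\infty v^{p-1}e^{-v}\cosh\Big(\frac{E_1(v)}2\Big)\,dv\qquad\text{for }\tfrac12<p<1.$$
On $[1/2,1)$ the function $R$ is strictly increasing, stays below $1.21$, and equals $1$ at a point
$$0.80<p^*<0.81.$$
Thus greedy wins for $0<p<p^*$ and Dyck wins for $p^*<p<1$.
\end{theorem}

Greedy therefore remains the better rule well beyond $p=1/2$, where it is cheaper by a third. The proof also covers the independent spacing models of \cite{cdes}, provided the spacings have no atoms and a finite mean. The values $R(p)$ for $p\ge1/2$, and the exponent $p^*$, are the same in all these models. We also see exactly how far the one-dimensional part of \cite[Corollary 1]{os} can be improved.

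\begin{corollary}
For uniform points, with $T(u)=\exp\big(-\int_0^u\frac{1-e^{-2t}}{2t}dt\big)$,
$$\E\Gr=(1+o(1))\cdot\begin{cases}
2^{-p}\int_0^\infty pu^{p-1}T(u)\,du\cdot n^{1-p}&\text{if }0<p<\frac12,\\[2pt]
\frac14e^{-\gamma/2}\cdot\sqrt n\log n&\text{if }p=\frac12,\\[2pt]
R(p)\frac{\Gamma(p-1/2)}{4\Gamma(p+1)}\cdot\sqrt n&\text{if }\frac12<p<1.
\end{cases}$$
\end{corollary}

\subsection{Other densities I: a lower bound}
For $p<1/2$ the cost comes from edges of length about $1/n$, which only see the density locally. For $p>1/2$ it comes from macroscopic edges, and one might expect a suitable density to push the transition down to $1/2$. This is impossible.

\begin{theorem}\label{thm:lower}
For every probability density on $[0,1]$, greedy wins at every
$$0<p<\log_2(3/2)=0.584\ldots$$
For $p<1/2$ the ratio of the expected costs converges to $R(p)$, whatever the density.
\end{theorem}

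We do not know the largest number that can replace $\log_2(3/2)$. By Theorem~\ref{thm:main} it is at most $p^*$.

\subsection{Other densities II: examples}
Near $p=1$ any pattern of winners can occur.

\begin{theorem}\label{thm:example}
Let $\mathcal G\subset(0,1)$ and $\mathcal D\subset[0.95,1)$ be disjoint compact sets. There is a smooth, strictly positive density on $[0,1]$ for which greedy wins at every $p\in\mathcal G$ and Dyck wins at every $p\in\mathcal D$.
\end{theorem}

In particular, greedy can win on all of $(0,1-\delta]$, although the Dyck matching is optimal at $p=1$. Interlacing finite sets give arbitrarily many transitions. So the two-phase picture proposed in \cite{os} is correct for uniform points and fails for general i.i.d. points.

\section{Proof of Theorem 1}

We run the greedy algorithm on any finite colored set, balanced or not, and say that an edge of length $t$ is created at \emph{time} $t$. The closest pair of opposite colors is always adjacent among the remaining points, because a point in between would form a closer such pair with one of the two.

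In this section consecutive points are separated by i.i.d. positive, atomless spacings of mean $1$, and $S_m$ is the sum of $m$ spacings. The colors form an independent, uniformly random balanced sequence. Uniform points are obtained from $2n+1$ exponential spacings by dividing by their sum, which is independent of the result. This divides both expected costs by $\E S_{2n+1}^p\sim(2n)^p$. Put $b_n=4^{-n}\binom{2n}{n}$.

\subsection{An exact formula}

\begin{proposition}
Let $N_n(u)$ be the expected number of greedy edges longer than $u$. For $0<z<1$,
$$\sum_{n\ge1}b_nN_n(u)z^{2n-1}=\frac{\sinh L(u,z)}{2(1-z^2)},\qquad L(u,z)=\sum_{m\text{ odd}}\frac{z^m}{m}\PP(S_m>u).$$
\end{proposition}

The proof uses cyclic shifts in the manner of Spitzer \cite{spitzer}. For the one-color process, in which the shortest interval merges with its two neighbors, see Frieze, McDiarmid and Reed \cite{fmr} and the exact solution of Bray, Derrida and Godr\`eche \cite{bdg}.

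\begin{proof}
Let the colors $c_i=\pm1$ be independent and fair for now. Almost surely, different sets of spacings have different sums. Call a block of consecutive points an \emph{arch} if greedy, run on this block alone, matches the first point to the last. The inner points of an arch are matched among themselves.

\emph{Step 1: counting arches.} Mark a gap with $1$ if its ends have different colors and with $0$ otherwise. The marks are independent and fair. An arch has an odd number $m$ of gaps and an odd sum of marks. We claim that every sequence of marked gaps with these two properties has exactly one cyclic shift that is an arch.

Close the sequence into a circle with $m$ points. While at least three gaps remain, delete both ends of the shortest gap marked $1$. This merges it with its two neighbors; add their lengths, and add their marks modulo $2$. The sum of the marks stays odd, so the process continues until one point is left. Now cut the original circle at a point $x$. Greedy on the resulting block makes the same moves as the circular process, up to and including a move that deletes $x$. Such a move matches an end of the block to an inner point. So the block is an arch exactly when $x$ is the last point left, which proves the claim.

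Shifts preserve the law and the total length. Hence, for odd $m$, a block with $m$ gaps is an arch of length at most $t$ with probability $\PP(S_m\le t)/(2m)$. Set
$$A(t)=\sum_{m\text{ odd}}\frac{z^m}{2m}\PP(S_m\le t)=\frac{\artanh z-L(t,z)}2.$$

\emph{Step 2: factorization.} Among points $1,\dots,N$, two points $i<j$ at distance $t$ are matched if and only if
\begin{enumerate}
\item the block $i,\dots,j$ is an arch,
\item $i$ is unmatched at time $t$ when greedy is run on $1,\dots,i$, and
\item $j$ is unmatched at time $t$ when greedy is run on $j,\dots,N$.
\end{enumerate}
Indeed, while $i$ and $j$ are present, every adjacent pair lies in one of the three blocks. So the full process agrees with the three block processes up to and including the first move that involves $i$ or $j$.

\emph{Step 3: one side.} Fix $\alpha\in\mathbb R$. For points $0,\dots,m$ with $c_0=\pm1$ prescribed, let
$$F_\pm(t)=\sum_{m\ge0}z^m\,\E\big[e^{\mathrm i\alpha(c_1+\dots+c_m)};\ 0\text{ is unmatched at time }t\big].$$
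Splitting the complementary event according to the partner of $0$, Step 2 gives
$$F_\pm(t)=\frac1{1-z\cos\alpha}-e^{\mp\mathrm i\alpha}\int_0^tF_\mp\,dA.$$
Since $A$ is continuous, the unique solution is
$$F_\pm=\frac{\cosh A-e^{\mp\mathrm i\alpha}\sinh A}{1-z\cos\alpha}.$$

\emph{Step 4: both sides.} The colors in an arch sum to zero. By Step 2 again,
$$\sum_{N\ge2}z^{N-1}\E\big[e^{\mathrm i\alpha(c_1+\dots+c_N)}\,\#\{\text{edges longer than }u\}\big]=\int_u^\infty F_+F_-\,dA.$$
Averaging over $\alpha\in[0,2\pi]$ selects the balanced sequences and turns the left side into $\sum_nb_nN_n(u)z^{2n-1}$. The average of $F_+F_-$ is
$$\int_0^{2\pi}\frac{\cosh2A-\cos\alpha\sinh2A}{(1-z\cos\alpha)^2}\frac{d\alpha}{2\pi}=\frac{\cosh2A-z\sinh2A}{(1-z^2)^{3/2}}=\frac{\cosh L}{1-z^2}.$$
It remains to integrate, using $dA=-dL/2$ and $L(\infty,z)=0$.
\end{proof}

\subsection{Asymptotics and proof of the Corollary}
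Write $z=e^{-s}$ and $\tau_k=b_k-b_{k+1}=b_k/(2k+2)\sim k^{-3/2}/(2\sqrt\pi)$. Define
\begin{align*}
\Psi_G(s)&=\int_0^\infty pu^{p-1}\sinh L(u,z)\,du,\\
\Psi_D(s)&=\Big(1+\frac1{\sqrt{1-z^2}}\Big)\sum_{k\ge0}\tau_kz^{2k+1}\,\E S_{2k+1}^p.
\end{align*}
Both are power series in $z$ with nonnegative coefficients. By the Proposition and the theorem quoted in \S1.2, their coefficients up to degree $2n-1$ sum to $2b_n\E\Gr$ and $2b_n\E\Dy$, respectively. We will see that both vary regularly at $s=0$ with index $-\max(p,1/2)$. Karamata's Tauberian theorem \cite[XIII.5]{feller} then gives, for either matching,
\begin{equation}\label{eq:tauber}
\E\mathrm{cost}\sim\frac{\sqrt{\pi n}}{2}\cdot\frac{\Psi(1/(2n))}{\Gamma(1+\max(p,1/2))}.
\end{equation}

The sum $\sum_m|\PP(S_m>u)-1_{m>u}|/m$ is bounded for $u\ge1$ and tends to $0$ as $u\to\infty$. To see this, use Markov's inequality for $m\le\delta u$, the law of large numbers for $\delta u<m\le2u$, and $\PP(S_m\le m/2)\le e^{-cm}$ for $m>2u$. Comparing a sum with an integral, we get
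\begin{equation}\label{eq:L}
L(u,e^{-s})=\tfrac12E_1(su)+o(1)\qquad\text{as }u\to\infty,\text{ uniformly in }s,
\end{equation}
with a bounded error for $u\ge1$. Also $L\le\artanh z$, and $L\le1/(2su)$ by Markov's inequality. Since $E_1(v)=-\log v-\gamma+O(v)$ near $0$, we have for $s\le1$
\begin{equation}\label{eq:dom}
\sinh L\le C\min\{s^{-1/2},(su)^{-1/2},(su)^{-1}\}.
\end{equation}
For $\Psi_D$ we only need $\E S_m^p\sim m^p$.

\emph{The case $p>1/2$.} Substitute $v=su$, use dominated convergence, and integrate by parts. This gives
$$\Psi_G\sim\frac{s^{-p}}2\int_0^\infty v^{p-1}e^{-v}\cosh\Big(\frac{E_1(v)}2\Big)dv,\qquad\text{while}\quad\Psi_D\sim\frac{\Gamma(p-\frac12)}{2\sqrt\pi}s^{-p}.$$

\emph{The case $p=1/2$.} On $M\le u\le1/(Ms)$, \eqref{eq:L} shows that $\sinh L$ equals $\frac12(e^\gamma su)^{-1/2}$ up to a factor that tends to $1$ as $M\to\infty$. The other $u$ contribute $O_M(s^{-1/2})$ by \eqref{eq:dom}. Hence
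$$\Psi_G\sim\frac{e^{-\gamma/2}}4\frac{\log(1/s)}{\sqrt s},\qquad\text{while}\quad\Psi_D\sim\frac1{2\sqrt\pi}\frac{\log(1/s)}{\sqrt s}.$$

\emph{The case $p<1/2$.} For fixed $u$,
$$\sqrt{2s}\,\sinh L\to T(u):=\exp\Big(-\sum_{m\text{ odd}}\frac{\PP(S_m\le u)}m\Big).$$
For exponential spacings this is the function in the Corollary. Let $K(u)$ be the number of odd $m$ with $S_m\le u$, so that $\sum_k\tau_k\PP(S_{2k+1}>u)=\E b_{K(u)}$. Then
$$\sqrt{2s}\,\Psi_G\to\int_0^\infty pu^{p-1}T(u)\,du,\qquad\sqrt{2s}\,\Psi_D\to\int_0^\infty pu^{p-1}\E b_{K(u)}\,du,$$
and both integrals are finite. By Jensen's inequality and $e^{-x}<1/(1+x)$,
$$T(u)\le\E\prod_{j=1}^{K(u)}e^{-1/(2j-1)}\le\E\prod_{j=1}^{K(u)}\frac{2j-1}{2j}=\E b_{K(u)},$$
strictly for large $u$. So $R(p)<1$.

Together with \eqref{eq:tauber}, the three cases give the stated limits and the Corollary.

\subsection{Locating the transition}
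Let $t=p-1/2>0$ and let $\xi_t$ be a Gamma variable of shape $t$. The formula for $R$ reads
$$R(p)=\E\varphi(\xi_t),\qquad\varphi(v)=\sqrt{\pi v}\cosh\frac{E_1(v)}2,\qquad\varphi(0+)=R(1/2).$$
We have $2v\varphi'/\varphi=1-e^{-v}\tanh(E_1/2)>0$, and $\xi_t$ increases stochastically with $t$. So this expression is continuous and strictly increasing on $[1/2,1]$.

Write $\varphi=\frac{\sqrt\pi}2(a+v/a)$ with $a(v)=\sqrt v\,e^{E_1(v)/2}\ge\sqrt v$. Then
$$a(0)=e^{-\gamma/2},\qquad\frac{a'}a=\frac{1-e^{-v}}{2v},\qquad\frac{a''}a=-\frac{e^{-v}(\sinh v-v)}{2v^2}.$$
By concavity $a\le\bar a:=e^{-\gamma/2}(1+v/2)$. Comparing Taylor coefficients shows that $(1+v/2)(\sinh v-v)\le e^vv^3/6$. Thus $-a''\le e^{-\gamma/2}v/12$ and $\bar a-a\le e^{-\gamma/2}v^3/72$. The map $x\mapsto x+v/x$ has slope in $[0,1]$ for $x\ge\sqrt v$. Replacing $a$ by $\bar a$ and taking expectations, we obtain
$$0\le\kappa_-\Big(1+\frac t2\Big)+2t\kappa_+Q(1+t)-R(p)\le\kappa_-\frac{t(t+1)(t+2)}{72}.$$
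Here $\kappa_\pm=\frac{\sqrt\pi}2e^{\pm\gamma/2}$, so $0.66405<\kappa_-<0.66406$ and $1.1827<\kappa_+<1.1828$, and
$$Q(b)=\E\frac1{2+\xi_b}=e^2\int_1^\infty\frac{e^{-2x}}{x^b}dx=\frac1{2+}\,\frac b{1+}\,\frac1{2+}\,\frac{b+1}{1+}\,\frac2{2+}\,\frac{b+2}{1+}\,\frac3{2+}\cdots$$
by \cite[(8.19.17)]{dlmf}. The sixth convergent is a lower bound and the seventh is an upper bound. They give $Q(1.3)<0.3326$, $Q(1.31)>0.33$ and $Q(1.5)<0.3153$. Therefore
$$R(0.80)<0.9998,\qquad R(0.81)>1.0002,\qquad R(1-)<1.21.$$
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem 2}

From now on the points are i.i.d. with law $\mu=f(x)\,dx$ on $[0,1]$.

\subsection{Levels}
Two adjacent points of opposite color have the same level, and deleting them changes no other point's level. Colors alternate along each level. So greedy treats the levels separately, and on each of them it repeatedly matches the closest two points, regardless of color. The next bound is the finite counterpart of the one in \cite{hpps}.

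\begin{lemma}\label{lem:tail}
The expected number of levels with a point in an interval $I$ is at most $C\sqrt{n\mu(I)}$. For either matching and $0<r\le1$, each level has at most $C/r$ edges longer than $r$, and the expected total number of such edges is at most $C\sqrt{n/r}$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
The number of levels in question is the oscillation of $g$ on $I$. The numbers of red and of blue points in $I$ have mean $n\mu(I)$ and variance at most $n\mu(I)$. Conditioning on them and applying the Dvoretzky--Kiefer--Wolfowitz inequality to each color gives the first claim.

On one level, the endpoints of the greedy edges longer than $r$ are more than $r$ apart, and the Dyck edges are disjoint. So an interval of length $r$ contains at most two endpoints of such edges per level. Cover $[0,1]$ by $\lceil1/r\rceil$ such intervals and apply Cauchy--Schwarz.
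\end{proof}

\subsection{Short edges}
Let $\lambda_n$ be the length of the edge at $x_1$. Condition on $x_1=x$, where $x$ is a Lebesgue point of $f$ with $f(x)>0$ and $0<\mu([0,x])<1$. After dilation about $x$ by $2nf(x)$, the other points converge, in total variation on bounded windows, to a unit Poisson process with fair colors.

Whether greedy has matched $x_1$ by time $u$ depends only on the points between the nearest gaps longer than $u$ on either side. The Dyck partner of $x_1$ is the next point of its level to the right or to the left, according to the sign of the level. By the central limit theorem this sign is asymptotically independent of the window. In both directions the limiting distance is the first passage time of a continuous-time simple random walk, whose tail has order $u^{-1/2}$.

Thus, for each matching, $\PP(2nf(x)\lambda_n>u\mid x_1=x)$ has a limit that depends neither on $x$ nor on $f$. Now
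$$n^{p-1}\E\mathrm{cost}=\int_0^\infty pu^{p-1}\PP(n\lambda_n>u)\,du,$$
and $\PP(n\lambda_n>u)\le Cu^{-1/2}$ by Lemma~\ref{lem:tail}. For $p<1/2$ the integral converges to $\int f^{1-p}$ times a constant independent of $f$. The ratio of the two constants is $R(p)$, as one sees from $f=1$. This settles $p<1/2$. For $p\ge1/2$, Fatou's lemma gives
\begin{equation}\label{eq:fatou}
n^{1-p}=o(\E\Dy).
\end{equation}

\subsection{Random even subsets}
Let $Z\subset\mathbb R$ be finite with distinct pairwise distances. Let $\Phi(Z)$ be the sum of the $p$-th powers of the gaps between consecutive points. Let $G(Z)$ be the expected cost of the colorless greedy matching of a uniformly random subset $P\subset Z$ of even size. A gap of $Z$ is \emph{covered} if an odd number of points of $P$ lie to its left. Each gap is covered with probability $1/2$.

\begin{lemma}\label{lem:even}
Let $p<\log_2(3/2)$, so that $\theta:=1/(4(2-2^p))<1/2$. Then
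$$G(Z)\le\theta\,\Phi(Z)+(\tfrac12-\theta)(\diam Z)^p.$$
Moreover, every even subset of $Z$ has greedy cost at most $\Phi(Z)/(1-p)$.
\end{lemma}

\begin{proof}
For $|Z|\le2$ the first inequality is an equality. Otherwise let $z,z'$ be the closest pair in $Z$, at distance $r$. With probability $1/4$ both lie in $P$, and then they are matched first. After this possible step, neither of them is present if $|P\setminus\{z,z'\}|$ is even, and a uniformly chosen one is present if it is odd. Hence
$$G(Z)=\tfrac14r^p+\tfrac12G(Z\setminus\{z\})+\tfrac12G(Z\setminus\{z'\}).$$
Deleting $z$ or $z'$ either removes the gap $r$ or merges it with a gap $r'\ge r$. This lowers $\Phi$ by $r^p$, or by $r^p+r'^p-(r+r')^p\ge(2-2^p)r^p$, and does not increase the diameter. Induction gives the first claim.

If $k\ge1$ greedy edges are longer than $u$, their $2k$ endpoints are more than $u$ apart. So $ku\le\sum\min(r,u)$, the sum being over the gaps $r$ of $Z$. Integrating against $pu^{p-2}du$ gives the second claim.
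\end{proof}

The recursion is a variant of the paste-all process of Derrida, Godr\`eche and Yekutieli \cite{dgy}. The induction is in the spirit of Reingold and Tarjan \cite{rt}.

\subsection{A level is almost a random even subset}
Let $P_\ell$ be the set of points of level $\ell$, and let $\Lambda_\ell=\{x\in[0,1]:|g(x)-\ell|=1/2\}$. Given the sample, draw a Poisson process of \emph{ghosts} with intensity $n\mu$ on $\Lambda_\ell$. Let $Z_\ell$ consist of $P_\ell$ and the ghosts.

\begin{lemma}\label{lem:ghost}
There is a $\sigma$-algebra $\mathcal F_\ell$ for which $Z_\ell$ is measurable and the following holds, uniformly in $\ell$. Outside an event in $\mathcal F_\ell$ of probability $O(e^{-n^c})$, the conditional law of $P_\ell$ is within $o(1)$ in total variation of the uniform law on the even subsets of $Z_\ell$.
\end{lemma}

\begin{proof}
The statement does not involve distances, so we may take $\mu$ uniform. By symmetry let $\ell>0$, and drop the index. If $\Lambda$ is empty there is nothing to prove. The sample is in bijection with the pair $(h,P)$, where $h=|g-\ell|-\frac12$. Here $P$ is any even subset of $\Lambda=\{h=0\}$ such that $|P|$ and the number of jumps of $h$ add up to $2n$. With respect to Lebesgue measure on the positions, $(h,Z,P)$ has density proportional to $n^{|Z|-|P|}e^{-n|\Lambda|}$.

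Let $J$ be the longest component of $[0,1]\setminus\Lambda$, of length $\sigma$ (with $\sigma=0$ if there is none). Let $\mathcal F$ be generated by $\Lambda$, $Z$ and the values of $h$ outside $J$. In $J$ the path $h$ is positive and runs between the values $1$ and $d$, where $d=\ell-\frac12$ if $J$ contains an end of $[0,1]$ and $d=1$ otherwise. By the ballot theorem, such paths with $2i+d-1$ jumps have total volume
$$\frac{d\,(2i+d-1)!}{i!\,(i+d)!}\cdot\frac{\sigma^{2i+d-1}}{(2i+d-1)!}.$$
The number $i_0=i+|P|/2$ is $\mathcal F$-measurable. So, given $\mathcal F$, a subset of $Z$ of size $2j$ has a probability $\omega(j)$ that satisfies
$$\frac{\omega(j+1)}{\omega(j)}=\frac{(i_0-j)(i_0-j+d)}{(n\sigma)^2}.$$
Suppose that
\begin{equation}\label{eq:good}
\sigma\ge n^{-0.1},\qquad|Z|\le n^{0.55},\qquad d\le n^{0.55},\qquad|i_0-n\sigma|\le n^{0.55}.
\end{equation}
Then $\omega(j)/\omega(j_0)=\exp(O(n^{-0.35}|j-j_0|))$ for $j_0=\lfloor|Z|/4\rfloor$ and all $j\le|Z|/2$. Under the uniform law, $j-j_0$ is sub-Gaussian at scale $n^{0.275}$. Hence this ratio tends to $1$ in $L^1$, which gives the total variation bound.

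To estimate the probability that \eqref{eq:good} fails, we may replace the samples by two Poisson processes of intensity $n$, at the price of a factor $O(n)$. Then $g$ is a continuous-time simple random walk. In a time interval of length $2n^{-0.1}$, whatever its starting point, it avoids $\ell\pm\frac12$ throughout the second half with probability bounded below. This handles $\sigma$. From any starting point the expected number of points of $Z$ is $O(\sqrt n)$, so $|Z|/\sqrt n$ has exponential tails by the Markov property. Given the bound on $|Z|$, the last two conditions hold if the number of points of each color in every interval is within $n^{0.55}/2$ of its mean. This follows from Chernoff's bound.
\end{proof}

\subsection{Conclusion}
Let $1/2\le p<\log_2(3/2)$ and put
$$U_n=\sum_\ell\E\Phi(Z_\ell),\qquad U_n'=\sum_\ell\E\big[\Phi(Z_\ell)-(\diam Z_\ell)^p\big].$$
The terms of $U_n'$ are nonnegative by subadditivity. Only $O(n)$ levels can contribute, so the exceptional events in Lemma~\ref{lem:ghost} contribute $o(1)$ in total. That lemma and both parts of Lemma~\ref{lem:even} give
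\begin{equation}\label{eq:upper}
\E\Gr\le(\tfrac12+o(1))U_n-(\tfrac12-\theta)U_n'+o(1).
\end{equation}

By Lemma~\ref{lem:ghost}, the $p$-th powers of the gaps of $Z_\ell$ covered by $P_\ell$, summed over $\ell$, have expectation $(\frac12+o(1))U_n+o(1)$. For $\ell>0$ these gaps partition $\{g>\ell\}$. Each is a union of components of $\{g>\ell+1\}$, which are the Dyck edges of level $\ell+1$, and of pieces into which the ghosts cut the components of $\{g=\ell+\frac12\}$. Negative levels are symmetric. Over all levels, the pieces are disjoint and their expected number is $O(n)$. Subadditivity and H\"older's inequality yield
\begin{equation}\label{eq:lower}
(\tfrac12-o(1))U_n\le\E\Dy+O(n^{1-p}).
\end{equation}

Finally, $U_n'\ge U_n-O(\sqrt n)$, since the expected number of nonempty $Z_\ell$ is $O(\sqrt n)$. Fix $t_1<\dots<t_6$ at which the distribution function of $\mu$ takes distinct values in $(0,1)$. With probability bounded below, $g<0$ at $t_1,t_3,t_5$ and $g>\sqrt n$ at $t_2,t_4,t_6$. Then at least $\sqrt n$ levels have points in each of $[t_1,t_2]$, $[t_3,t_4]$ and $[t_5,t_6]$. On these levels
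$$\Phi(Z_\ell)-(\diam Z_\ell)^p\ge(2-2^p)\min(t_3-t_2,t_5-t_4)^p.$$
So also $U_n'\ge c\sqrt n$, and therefore $U_n'\ge c'U_n$ for large $n$, with $c'=c'(f,p)>0$. Now \eqref{eq:fatou}, \eqref{eq:upper} and \eqref{eq:lower} show that greedy wins. \qed

\section{Proof of Theorem 3}

By Theorem~\ref{thm:lower} we may assume $\mathcal G\subset[0.55,1)$. All estimates below are uniform in $p\in\mathcal G\cup\mathcal D$. Both expected costs are $O(\sqrt n)$ by Lemma~\ref{lem:tail}, so it suffices to make their difference of order $\sqrt n$ with the prescribed sign. Put $\Delta(Z)=G(Z)-\Phi(Z)/2$.

\subsection{Narrow bumps}
Fix sites $0=z_0<\dots<z_m<1$ with distinct pairwise distances, and positive masses $w_i$ of sum $1$. Let $f_i$ be a smooth probability density supported in the bump $[z_i,z_i+\eta]$, and set
$$f=\eta^4+(1-\eta^4)\sum_iw_if_i.$$
Divide $[0,1]$ into consecutive intervals $J_i$ of lengths $w_i$. For a Brownian bridge $\beta$ define
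$$Z(y)=\{z_i:y\in\beta(J_i)\},\qquad H(p)=\E\int_{\mathbb R}\Delta(Z(y))\,dy.$$

\begin{lemma}\label{lem:bumps}
$\displaystyle\lim_{\eta\to0}\limsup_{n\to\infty}\Big|\frac{\E\Gr-\E\Dy}{\sqrt{2n}}-H(p)\Big|=0.$
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tail}, the edges of length at most $\eta$ have expected cost $O(\eta^{p-1/2}\sqrt n)$. The expected number of levels with a point outside the bumps is $O(\eta^2\sqrt n)$, and each has $O(1/\eta)$ longer edges. Both contributions are negligible.

For any other level, let $Z$ be the set of sites whose bump contains a point of that level. Let $P\subset Z$ be the set of those whose bump contains an odd number. For small $\eta$, greedy first works inside the bumps and then follows the greedy matching of $P$. The Dyck edges longer than $\eta$ correspond to the covered gaps of $Z$. Moving the endpoints to the sites changes the cost by $O(\eta)$ per level.

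By Donsker's theorem, $g/\sqrt{2n}$ converges to $\beta$ in quantile coordinates, and its supremum is uniformly integrable. The measure of the set of heights with a given pattern $(P,Z)$ is a Lipschitz function of the end values, maxima and minima of the path on the bumps. We may therefore let $n\to\infty$ and then $\eta\to0$. In the limit, $Z=Z(y)$, and $P$ consists of the $z_i$ for which $\beta-y$ has opposite signs at the two ends of $J_i$.

Fix $y\ne0$ and condition on $|\beta-y|$, which determines $Z(y)$. The excursions of $\beta-y$ between its first and last zero have independent fair signs. Different gaps of $Z(y)$ correspond to different excursions, so they are covered independently with probability $1/2$. Thus $P$ is a uniform even subset of $Z(y)$, and the conditional expectation of the difference of the costs is $\Delta(Z(y))$.
\end{proof}

\subsection{Two building blocks}
If $|Z|\le2$, then $\Delta(Z)=0$. For three points with gaps $r,r'$, and for $\{0,1,2,3\}$ with ties broken in favor of the middle pair, listing the even subsets gives
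$$4\Delta=(r+r')^p-r^p-r'^p<0\qquad\text{and}\qquad4\Delta=2^p+3^p-4,$$
respectively. Let $I_j$ be the range of a Brownian motion on $[j-1,j]$. For $\nu\in\{2,3\}$ set
$$H_\nu(p)=\E\int_{\mathbb R}\Delta\big(\{0\}\cup\{1\le j\le\nu:y\in I_j\}\big)\,dy.$$
Then $H_2(p)=\frac14(2^p-2)\,\E|I_1\cap I_2|<0$ for all $p<1$.

We claim that $H_3(p)>0$ for $0.95\le p<1$. Let $\rho=\E|I_1|$. By Brownian scaling, $\E|I_1\cup I_2|=\sqrt2\rho$ and $\E|I_1\cup I_2\cup I_3|=\sqrt3\rho$. Let $m_k$ be the expected measure of the set of $y$ that lie in exactly $k$ of $I_1,I_2,I_3$. Then
$$m_3\ge\E\big(|I_1\cap I_2|+|I_2\cap I_3|-|I_2|\big)=(3-2\sqrt2)\rho>0.17\rho.$$
Since $m_2+2m_3=(3-\sqrt3)\rho$, we get $m_2<0.93\rho$. Every three-point set that occurs has $4\Delta\ge3^p-2^p-1$. Both $2^p+3^p-4$ and $3^p-2^p-1$ increase with $p$, and at $p=0.95$ they exceed $0.77$ and $-0.1$. Hence $4H_3(p)>(0.17\cdot0.77-0.093)\rho>0$.

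\subsection{One block for each range of exponents}
Choose $\frac12=q_0<q_1<\dots<q_K=1$ outside $\mathcal G\cup\mathcal D$ so that no interval $(q_{k-1},q_k)$ meets both sets. Let $\nu_k=3$ if this interval meets $\mathcal D$, and $\nu_k=2$ otherwise. For small $\varepsilon>0$ and $1\le k\le K$ put
$$r_k=\tfrac14\varepsilon^{K-k},\qquad a_k=\varepsilon^{q_0+\dots+q_{k-1}}.$$
Block $k$ consists of the sites $r_k,\dots,\nu_kr_k$, each of mass $a_k^2$. The remaining mass, $1-O(\varepsilon)$, goes to the site $0$. Move the sites of block $k$ by $o(r_k)$ so that all distances are distinct and, if $\nu_k=3$, its first two sites are closer to each other than to any other site.

Larger blocks are lighter, and
$$\frac{a_{j+1}r_{j+1}^p}{a_jr_j^p}=\varepsilon^{q_j-p}.$$
Let $p\in(\mathcal G\cup\mathcal D)\cap(q_{k-1},q_k)$. Then $a_jr_j^p=o(a_kr_k^p)$ as $\varepsilon\to0$ for every $j\ne k$.

The heights $y$ for which $Z(y)$ meets block $j$ have expected measure $O(a_j)$. If $j$ is the last block that $Z(y)$ meets, then $|\Delta(Z(y))|=O(r_j^p)$. So, up to an error $o(a_kr_k^p)$, only the heights whose last block is $k$ contribute to $H(p)$.

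Among the heights that meet block $k$, those that also meet a later block have expected measure $o(a_k)$. So do those with $0\notin Z(y)$. Indeed, $\beta(J_0)\supset\beta([0,\frac12])$ contains a neighborhood of $0$ almost surely, while $\sup|\beta|$ outside $J_0$ tends to $0$. Hence such heights exist with probability $o(1)$, and Cauchy--Schwarz applies.

For the remaining heights, the sites of $Z(y)$ before block $k$ lie within $o(r_k)$ of $0$. Greedy deals with them first, at cost $o(r_k^p)$, and leaves at most one. Collapsing them to a single point modulo $2$ takes a uniform even subset to a uniform even subset. Finally, the increments of $\beta$ over the time intervals of block $k$, divided by $a_k$, converge to those of a Brownian motion, with bounded second moments. Therefore
$$H(p)=\big(H_{\nu_k}(p)+o(1)\big)\,a_kr_k^p.$$
Fix $\varepsilon$ so small that $H<0$ on $\mathcal G$ and $H>0$ on $\mathcal D$. By compactness $|H|$ is bounded below on these sets. Lemma~\ref{lem:bumps} with a small $\eta$ gives the required density. \qed

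\end{document}
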